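\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\XX}{\mathbf{X}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\CCC}{\mathbf{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\flip}[1]{\overline{#1}}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\title{Universal probability-free prediction of noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We ask what the universal prediction systems of Vovk and Pavlovic say
  about unpredictable data, such as fair coin tosses.
  One might expect them to prohibit both labels at about the same level.
  In fact, almost surely, the ratio of the two levels at step $n$
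  is of order $\log n$ infinitely often, and this order is exact.
  The result holds for every choice of the universal system
  and for every IID or computable source
  whose conditional probabilities are bounded away from zero.
  To remove the effect it is necessary and sufficient
  to allow of order $N\log N$ errors in place of $N$.
  On individual Martin-L\"of random sequences the ratio can be almost as large as $n$.
\end{abstract}

\section{Introduction}

The setting of this paper is online binary classification.
An \emph{observation} is an element $(x,y)$ of $\ZZ:=\XX\times\{0,1\}$,
where $\XX$ is a finite non-empty set;
$x$ is the \emph{object} and $y$ is its \emph{label}.
The case of coin tossing, in which $\XX$ has one element and the data are binary sequences,
already contains all the difficulties.

We write $\omega^n$ for the first $n$ observations of $\omega\in\ZZ^\infty$
and $\left|\sigma\right|$ for the length of $\sigma\in\ZZ^*$.
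A \emph{situation} $s$ is a finite data sequence followed by an unlabelled object,
and $(s,y)$ is the result of supplying the label $y$.
The \emph{flip} of $\sigma=(s,y)$ is $\flip\sigma:=(s,1-y)$.
Thus $\omega^n$ is what happened by step $n$,
and $\flip{\omega^n}$ is what would have happened had the last label been different.
The \emph{height} of a set of finite data sequences (or of situations)
is the largest number of its elements that are prefixes of one infinite data sequence.
A sequence \emph{meets} a set if it has a prefix in that set.
Logarithms are to base 2, and $\mathbb{N}:=\{1,2,\ldots\}$.

Vovk and Pavlovic \cite{VP} constructed a universal prediction system
that needs no statistical assumptions.
At each level $N$ it prohibits some labels,
and it errs at most $N$ times whatever the data.
Let $\pi(\sigma)$ be the first level at which it prohibits the last label of $\sigma$.
We call
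\[
  O_n(\omega):=\pi(\flip{\omega^n})\big/\pi(\omega^n)
\]
its \emph{odds} against the $n$th label.
Large odds mean that, over a long range of levels,
the system allows exactly one label, and it is the wrong one.
Since $\pi$ is only defined to within a constant factor,
the most that can be asked of the system on fair coin tosses
is that its odds stay bounded.
Do they?

There is a good reason to think so.
A rule that prohibits outcomes of a fair coin is wrong about half of the time.
If it errs at most $N$ times, it will speak only about $2N$ times,
and so it should be possible to prohibit \emph{both} labels on all those occasions
at a level $O(N)$.
This argument is correct for decidable rules.
For the universal system, which is only recursively enumerable, its conclusion is false.
We will show that, almost surely,
\begin{equation}\label{eq:intro}
  0<\limsup_{n\to\infty}\frac{O_n(\omega)}{\log n}<\infty.
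\end{equation}

The closest earlier results are of three kinds.
Theorem~19 of \cite{VP} shows that, for IID data,
universal prediction sets are eventually contained in conformal ones;
it does not distinguish between empty prediction sets and singletons.
Andreev, Posobin, and Shen \cite{APS} study $\log\pi$
under the name of plain stopping time complexity.
Their example of a string of zeros followed by a one \cite[Section~2.4]{APS}
shows that the odds can be of order $n$ in the worst case;
we know of no earlier non-trivial bound, upper or lower, for random data.
Finally, Solomonoff's probabilistic predictor converges to the true probabilities
almost surely under every computable measure \cite{Solomonoff}.
It can fail to converge on individual Martin-L\"of random sequences \cite{HM,LH},
but these form a null set,
whereas the failure described by \eqref{eq:intro} has probability one.

\subsection*{The plan of this paper}

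Section~\ref{sec:odds} collects what we need from \cite{VP}
and states the main theorem, a general form of \eqref{eq:intro}.
Its upper bound is proved in Section~\ref{sec:impartial},
where we make the universal system impartial between the labels
at the price of a logarithmic factor.
The lower bound is the main part of the paper.
It rests on a finite game, which is analysed in Section~\ref{sec:game}
(that section can be read on its own)
and applied in Section~\ref{sec:confident}.
Sections~\ref{sec:time} and~\ref{sec:individual} are about coin tossing;
they deal with time complexity and with individual random sequences, respectively.

\section{The odds of universal prediction systems}
\label{sec:odds}

The following notions are taken from \cite{VP}.
A \emph{law of nature}, or simply a \emph{law},
is a recursively enumerable subset of $\ZZ^*$ of height at most 1.
A \emph{prediction system} is a jointly enumerable sequence $\LL=(L_1,L_2,\ldots)$ of laws.
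At level $N$ it prohibits the label $y$ in the situation $s$
if $(s,y)$ belongs to $\LL_{\le N}:=L_1\cup\dots\cup L_N$,
a set of height at most $N$.
Put $\pi_{\LL}(\sigma):=\min\{N\mid\sigma\in L_N\}$, with $\min\emptyset:=\infty$.

A \emph{randomness-type prediction system} limits the frequency of errors
instead of their number.
It is a jointly enumerable family $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$
of subsets of $\ZZ^*$ such that, for all $\omega$, $m$, and $l$,
at most $2^{-m}l$ of the sequences $\omega^1,\ldots,\omega^l$ belong to $\Lambda_m$.

We will use three known facts.
\begin{itemize}
\item[(A)]
  There is a \emph{universal} prediction system $\UU=(U_1,U_2,\ldots)$:
  the function $\pi:=\pi_{\UU}$ satisfies $\pi=O(\pi_{\LL})$
  for each prediction system $\LL$ \cite[Theorem~1]{VP}.
  Taking $L_N:=\ZZ^N$ gives $\pi(\sigma)=O(\left|\sigma\right|)$ for non-empty $\sigma$.
\item[(B)]
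  There is a \emph{universal} randomness-type prediction system $\DD$:
  for each such system $\Lambda$ there is $c$
  with $\Lambda_{m+c}\subseteq\DD_m$ for all $m$ \cite[Theorem~13]{VP}.
  For non-empty $\sigma$ define the \emph{p-value}
  \[
    p(\sigma):=\max\{2^{-m}\mid m\ge0,\ \sigma\notin\DD_m\}.
  \]
  Then $p=O(2^{-m})$ on $\Lambda_m$, with a constant depending only on $\Lambda$.
\item[(C)]
  Given $k$ and an enumeration of a set of height at most $k$,
  we can effectively enumerate $k$ sets of height at most 1 whose union is that set
  (\cite[proof of Theorem~18]{VP}, \cite[Lemma~5.1]{APS}).
  This applies to sets of situations as well as to sets of data sequences,
  as can be seen by encoding the objects as binary words of equal length.
\end{itemize}
We fix arbitrary universal $\UU$ and $\DD$; all constants may depend on them.

A \emph{source} is a probability measure $P$ on $\ZZ^\infty$.
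We write $P(\sigma)$ for the probability that the data begin with $\sigma$,
and $P(\sigma'\mid\sigma):=P(\sigma')/P(\sigma)$ when $\sigma'$ extends $\sigma$.
A source is \emph{$\delta$-noisy} if every observation
has conditional probability at least $\delta$ given any past,
and \emph{noisy} if it is $\delta$-noisy for some $\delta>0$.
The same terms apply to measures on $\ZZ^l$.

\begin{theorem}\label{thm:main}
  Let $P$ be a noisy source that is computable or IID.
  There are constants $0<c<C<\infty$ such that, $P$-almost surely,
  \[
    c
    \le
    \limsup_{n\to\infty}
    \frac{1}{\log n}\,
    \frac{\pi(\flip{\omega^n})}{\pi(\omega^n)}
    \le
    C.
  \]
  This remains true if $\omega^n$ and $\flip{\omega^n}$ are interchanged,
  if $\pi$ is replaced by $p$, or both.
\end{theorem}

In the IID case the probabilities need not be computable.
The upper bounds are Corollary~\ref{cor:upper} below,
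and the lower bounds follow from Theorem~\ref{thm:lower}.

\section{Impartial prediction}
\label{sec:impartial}

Let us say that a set $L$ \emph{speaks} in a situation $s$
if it contains $(s,0)$ or $(s,1)$.
A set of non-empty data sequences is \emph{symmetric} if it is closed under flips.
We first show how to cover a law, with high probability, by a few symmetric laws.
We cannot simply count the occasions on which the law has spoken so far,
since some of them may not have been enumerated yet.
Instead we count the occasions on which it might still turn out to have spoken.

\begin{theorem}\label{thm:symmetric}
  Given a law $L$ and $k\in\mathbb{N}$,
  we can effectively enumerate $k$ symmetric laws whose union $S(L,k)$
  speaks only where $L$ does and has the following property.
  Under any $\delta$-noisy source, the probability of reaching a situation
  in which $L$ speaks and $S(L,k)$ does not is at most $(1-\delta)^k$.
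\end{theorem}

\begin{proof}
  Call $(s,y)$ a \emph{dead end} for a set
  if it is not a proper prefix of any element of that set,
  and call $s$ an \emph{exit} if $(s,0)$ or $(s,1)$ is a dead end.
  Let $L^t$ be the finite part of $L$ enumerated by stage $t$.
  Since $L$ has height at most 1,
  a situation in which $L$ speaks is an exit for every $L^t$.

  \emph{Accept} a situation $s$ if, for some $t$,
  $L^t$ speaks in $s$ and fewer than $k$ of the situations that are proper prefixes of $s$
  are exits for $L^t$.
  A situation preceded by $k$ situations in which $L$ speaks is never accepted,
  and so the accepted situations form an enumerable set of height at most $k$.
  Split it by (C) into $k$ sets of height at most 1,
  and replace each $s$ by $(s,0)$ and $(s,1)$.
  These are our symmetric laws.

  Suppose that $\omega$ reaches a situation $s$ in which $L$ speaks
  and which is never accepted.
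  For large $t$, the exits for $L^t$ among the prefixes of $s$ are the exits for $L$.
  Hence at least $k$ exits for $L$ precede $s$.
  As $s$ is a proper prefix of an element of $L$,
  the sequence $\omega$ has avoided a dead end at each of its first $k$ exits.
  Each time, the conditional probability of doing so is at most $1-\delta$.
\end{proof}

Since $S(L,k)$ speaks at most $k$ times along any sequence, we also have
\begin{equation}\label{eq:speaks}
  P\{\omega\mid\text{$L$ speaks more than $k$ times along $\omega$}\}
  \le
  (1-\delta)^k.
\end{equation}

\begin{theorem}\label{thm:impartial}
  For each $\delta>0$ there are a prediction system $\SSS$ and a constant $C$ such that
  \begin{equation}\label{eq:overhead}
    \pi_{\SSS}\le C\pi\log(2\pi)
  \end{equation}
  and, under any $\delta$-noisy source, almost surely
  $\pi_{\SSS}(\omega^n)=\pi_{\SSS}(\flip{\omega^n})$ for all large $n$.
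\end{theorem}

\begin{proof}
  Choose $\kappa\in\mathbb{N}$ with $(1-\delta)^\kappa\le1/4$,
  and set $S_N:=S(U_N,\kappa\lceil\log(2N)\rceil)$.
  Let $\SSS$ list the symmetric laws making up $S_1$, then $U_1$,
  then the symmetric laws making up $S_2$, then $U_2$, and so on.
  The position of $U_N$ in this list is $O(N\log(2N))$, which gives \eqref{eq:overhead}.

  The probability that $U_N$ ever speaks while $S_N$ is silent is at most $N^{-2}$.
  By the Borel--Cantelli lemma, almost surely this happens for only finitely many $N$,
  and by \eqref{eq:speaks} each of these $U_N$ speaks only finitely often.
  Therefore, from some step on, $S_N$ speaks whenever $U_N$ does, for all $N$ at once.
  At every such step the first law of $\SSS$ that speaks is symmetric.
\end{proof}

\begin{corollary}\label{cor:upper}
  For each $\delta>0$ there is $C$ such that, under any $\delta$-noisy source,
  almost surely for all large $n$ and both $\sigma\in\{\omega^n,\flip{\omega^n}\}$,
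  \[
    \pi(\flip\sigma)\le C\pi(\sigma)\log n,
    \qquad
    p(\flip\sigma)\le Cp(\sigma)\log n.
  \]
\end{corollary}

\begin{proof}
  By (A) and Theorem~\ref{thm:impartial}, for large $n$,
  \[
    \pi(\flip\sigma)
    =O(\pi_{\SSS}(\flip\sigma))
    =O(\pi_{\SSS}(\sigma))
    =O(\pi(\sigma)\log(2\pi(\sigma))),
  \]
  and $\pi(\sigma)=O(n)$.

  For $i\in\mathbb{N}$ and $0\le m\le i$,
  the elements of $\DD_m$ with lengths in $(2^{i-1},2^i]$
  form a set of height at most $2^{i-m}$
  (for $m>i$ there are no such elements).
  Split this set by (C) into $2^{i-m}$ laws $L$,
  and let $T_{m,i}$ be the union of the sets $S(L,\kappa i)$, with $\kappa$ as above.
  For each $i$ we have used fewer than $2^{i+1}$ laws,
  and $\sum_i2^{i+1}4^{-i}<\infty$.
  So, almost surely for all large $n$, and for the $i$ with $n\in(2^{i-1},2^i]$,
  \begin{equation}\label{eq:T}
    \sigma\in\DD_m\Longrightarrow\flip\sigma\in T_{m,i}.
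  \end{equation}
  The height of $T_{m,i}$ is at most $\kappa i2^{i-m}$.
  Let $\Lambda_k$ be the union of all $T_{m,i}$ with $8\kappa i2^{-m}\le2^{-k}$.
  The number of the first $l$ prefixes of any sequence that lie in $\Lambda_k$ is at most
  \[
    \sum_{i:\,2^{i-1}<l}2^i\cdot2\cdot\frac{2^{-k}}{8}
    \le
    2^{-k}l,
  \]
  and so $\Lambda$ is a randomness-type prediction system.
  By (B), and since $p\le1$ always, $p=O(i2^{-m})$ on $T_{m,i}$.
  If $p(\sigma)<1$, it remains to apply \eqref{eq:T} with $2^{-m}=2p(\sigma)$;
  if $p(\sigma)=1$, there is nothing to prove.
\end{proof}

\begin{remark}
  In this section we have only used the fact that each label has conditional probability
  at least $\delta$ in each situation.
  The objects may be chosen by an adversary, and the source need not be computable.
\end{remark}

\begin{remark}
  No logarithm is needed for a prediction system $\LL$
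  for which the relation $\sigma\in L_N$ is decidable.
  Fix an integer $\kappa'\ge2/\delta$.
  For $N=1,2,4,\ldots$, take the $\kappa'N$ laws that prohibit both labels
  on the first, second, \dots, $\kappa'N$th occasion on which $\LL_{\le N}$ speaks.
  Each occasion produces an error with conditional probability at least $\delta$,
  and there are at most $N$ errors.
  By the Azuma--Hoeffding inequality,
  the probability of more than $\kappa'N$ occasions is exponentially small in $N$.
  Arguing as for Theorem~\ref{thm:impartial}, we obtain
  $\pi(\flip\sigma)=O(\pi_{\LL}(\sigma))$ for $\sigma\in\{\omega^n,\flip{\omega^n}\}$,
  almost surely.
\end{remark}

\section{The game of near misses}
\label{sec:game}

Consider two players.
Alice enumerates laws, and Bob enumerates a set $B$.
When Alice puts $\flip v$ into one of her laws,
we call $v$ a \emph{challenge};
Bob \emph{answers} it by putting $v$ into $B$.
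A data sequence passing through $v$ narrowly misses Alice's law,
and so it pays nothing towards the height of her set,
but an answer counts towards the height of his.
Alice's aim is to line up many answers along one sequence.
Such a sequence is very improbable,
and Bob is allowed to ignore any set of challenges of small probability.
Alice therefore has to conceal the sequence until it is too late.

\begin{remark}
  Games of this kind are a standard tool in the theory of Kolmogorov complexity \cite{MMSV}.
  In particular, the device of starting far from the root and moving towards it,
  waiting for the opponent after each move, is used in \cite[proof of Theorem~8]{APS}.
  There the opponents have to respond to every move, so nothing needs to be concealed.
\end{remark}

Fix a rational $\delta\in(0,1/2]$ and $b\in\mathbb{N}$ with $(1-\delta)^b\le\delta$.
For $r\in\mathbb{N}$ set
\begin{equation}\label{eq:parameters}
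  \mu:=\delta^r,
  \qquad
  w:=\left\lfloor\frac{\delta}{4r\mu}\right\rfloor,
  \qquad
  h:=(b+1)r,
  \qquad
  \ell:=hw.
\end{equation}
We only consider $r$ so large that $w\ge1$, in which case
\begin{equation}\label{eq:wmu}
  \frac{\delta}{8r}\le\mu w\le\frac{\delta}{4r}.
\end{equation}
Notice that $r$ is of order $\log w$.

\begin{theorem}\label{thm:game}
  There is an algorithm with the following property.
  It is given $r$, a $\delta$-noisy measure $Q$ on $\ZZ^\ell$ with rational values,
  and an enumeration of a set $B\subseteq\ZZ^1\cup\dots\cup\ZZ^\ell$ of height at most $rw/8$.
  It enumerates $2w-1$ laws with union $A\subseteq\ZZ^1\cup\dots\cup\ZZ^\ell$
  such that each of the sets
  \[
    \{v\mid\flip v\in A,\ v\notin B\},
    \qquad
    \{v\mid v\in A,\ \flip v\notin B\}
  \]
  is met with $Q$-probability at least $\delta^2/(64r)$.
\end{theorem}

\begin{proof}
  For $j=1,\ldots,w$, \emph{layer} $j$ consists of the sequences with lengths in $((j-1)h,jh]$.
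  Its \emph{roots} are the sequences of length $(j-1)h$,
  and the \emph{cells} of such a root are its extensions of length $jh-r$.
  All conditional probabilities of single observations are at most $1-\delta$,
  so a cell $a$ of a root $u$ satisfies
  \begin{equation}\label{eq:cell}
    Q(a\mid u)\le(1-\delta)^{br}\le\mu.
  \end{equation}

  Alice plays rounds $i=1,\ldots,w$, each consisting of steps $t=1,\ldots,r$.
  At each step she acts in all layers simultaneously.
  Her laws are $L_k$, $-w<k<w$,
  and in round $i$ she uses $L_{j-i}$ in layer $j$.
  Thus each law moves away from the beginning of the data by one layer per round.
  The sequence carrying Bob's answers will be assembled in the opposite direction.

  Let $G_i(u)$ be the height of the set of proper extensions of $u$
  that have been enumerated into $B$ by the end of round $i$, and let $G_0:=0$.

  \medskip\noindent
  \emph{The strategy in round $i$.}
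  A root of layer $j$ is \emph{free} if it has no prefix in $L_{j-i}$ when the round begins.
  For each cell $a$ of each free root $u$ of layer $j$,
  Alice chooses an extension $v_1(a)$ of $a$ of length $jh$ maximizing $G_{i-1}$.
  Let $v_t(a)$ be the prefix of $v_1(a)$ of length $jh-t+1$.
  She gives the cell the initial \emph{score} and \emph{weight}
  \[
    e_0(a):=G_{i-1}(v_1(a)),
    \qquad
    q_0(a):=\mu Q(a\mid u).
  \]
  Step $t$ has three parts.
  \begin{enumerate}
  \item
    For each free root $u$ of each layer $j$,
    Alice goes through the cells of $u$ in decreasing order of $e_{t-1}$.
    She gives them the weights $q_t(a):=Q(v_t(a)\mid u)$ until the total reaches $\mu$,
    reducing the last of these weights so that the total is exactly $\mu$.
    The remaining cells get weight 0.
    For every $a$ with $q_t(a)>0$ she issues the challenge $v_t(a)$,
    that is, puts $\flip{v_t(a)}$ into $L_{j-i}$.
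  \item
    She runs the enumeration of $B$ until the set $F$
    of unanswered challenges of this step, in all layers together, satisfies
    \begin{equation}\label{eq:wait}
      \sum_{v\in F}Q(v)\le\mu w/4.
    \end{equation}
    If this never happens, she makes no further moves.
  \item
    She sets $e_t(a):=e_{t-1}(a)+1$ if $q_t(a)>0$ and $v_t(a)$ has been answered,
    and $e_t(a):=e_{t-1}(a)$ otherwise.
  \end{enumerate}
  As $t$ grows, the challenges become shorter and more probable,
  so they are concentrated on fewer cells, those with the best scores.

  Let us check that the total $\mu$ in part~1 can be reached.
  The previous weights sum to $\mu$ over the cells of $u$ and satisfy
  \[
    q_{t-1}(a)\le Q(v_t(a)\mid u).
  \]
  For $t=1$ this holds because $Q(v_1(a)\mid a)\ge\delta^r=\mu$,
  and for $t>1$ because $v_t(a)$ is a prefix of $v_{t-1}(a)$.
  Moreover, among all nonnegative weights with total $\mu$ and these upper bounds,
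  the greedy choice $q_t$ maximizes the weighted score. Hence
  \begin{equation}\label{eq:greedy}
    \sum_aq_t(a)e_{t-1}(a)\ge\sum_aq_{t-1}(a)e_{t-1}(a).
  \end{equation}
  Only one of the positive weights was reduced, and so, by \eqref{eq:cell},
  \begin{equation}\label{eq:2mu}
    \sum_{a:\,q_t(a)>0}Q(v_t(a)\mid u)\le2\mu.
  \end{equation}

  \medskip\noindent
  \emph{The sets $L_k$ are laws, and most roots are free.}
  The sequences $\flip{v_1(a)},\ldots,\flip{v_r(a)}$ extend $a$
  and leave the path to $v_1(a)$ at different places.
  So the sequences added to $L_{j-i}$ in round $i$ are pairwise incomparable.
  The earlier elements of $L_{j-i}$ lie in layers before $j$.
  They are not prefixes of the new elements, because the latter extend free roots.
  Thus $L_{j-i}$ has height at most 1.

  We have $Q(\flip v)\le Q(v)/\delta$ for all $v$.
  By \eqref{eq:2mu}, one round therefore adds at most $2r\mu/\delta$
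  to the probability of meeting a given law,
  and all rounds together add at most $2wr\mu/\delta\le1/2$.
  In every round, the free roots of each layer thus have total probability at least $1/2$.

  \medskip\noindent
  \emph{One of the waits never ends.}
  Suppose, to the contrary, that all $w$ rounds are completed.
  Let $F_{i,t,j}$ be the set of challenges of step $t$ of round $i$ that lie in layer $j$
  and are unanswered at the end of that step.
  Consider a root $u$ of layer $j$ that is free in round $i$.
  The elements of $B$ counted by the final score $e_r(a)$ of any of its cells
  lie on one path and properly extend $u$, so $G_i(u)\ge e_r(a)$.
  Averaging with the weights $q_r/\mu$ and using \eqref{eq:greedy} for $t=r,\ldots,1$,
  we obtain
  \[
    G_i(u)
    \ge
    \frac1\mu\sum_aq_0(a)e_0(a)
    +
    \sum_{t=1}^r
    \Bigl(1-\frac1\mu\sum_{v}Q(v\mid u)\Bigr),
  \]
  where $v$ ranges over the extensions of $u$ in $F_{i,t,j}$.
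  By the choice of $v_1(a)$,
  the first term on the right is at least
  $\Exp\bigl(G_{i-1}(\omega^{jh})\mid u\bigr)$, where $\omega$ has distribution $Q$.
  For a root that is not free we still have
  $G_i(u)\ge\Exp\bigl(G_{i-1}(\omega^{jh})\mid u\bigr)$.

  Put $g(i,j):=\Exp G_i(\omega^{(j-1)h})$ for $0\le i\le w$ and $1\le j\le w+1$.
  Averaging over all roots of layer $j$ gives
  \[
    g(i,j)-g(i-1,j+1)
    \ge
    \frac r2-\frac1\mu\sum_{t=1}^r\sum_{v\in F_{i,t,j}}Q(v).
  \]
  Now sum over $i,j\in\{1,\ldots,w\}$.
  By \eqref{eq:wait}, the right-hand sides add up to at least
  \[
    \frac{rw^2}{2}-\frac1\mu\cdot wr\cdot\frac{\mu w}{4}
    =
    \frac{rw^2}{4}.
  \]
  The left-hand sides telescope along each of the $2w-1$ lines $i+j=\text{const}$.
  Since $0\le g\le rw/8$, they add up to at most $(2w-1)rw/8<rw^2/4$.
  This is a contradiction.

  \medskip\noindent
  \emph{The probability of an unanswered challenge.}
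  Let $F$ be the set of challenges of Alice's last step that are never answered.
  There are finitely many challenges, so $F$ violates \eqref{eq:wait}.
  In other words, the number $\xi$ of prefixes of $\omega$ in $F$ has $\Exp\xi>\mu w/4$.
  Each layer contributes at most 1 to $\xi$,
  and by \eqref{eq:2mu} it does so with probability at most $2\mu$ given the preceding layers.
  Conditioning on the first layer that contributes, we get
  \[
    \Exp\xi\le(1+2\mu w)\,Q\{\xi\ge1\}\le2Q\{\xi\ge1\}.
  \]
  By \eqref{eq:wmu}, $F$ is therefore met with probability at least $\delta/(64r)$.
  With at least this probability $\omega$ reaches a sequence
  that has a one-step extension in $F$.
  When this first happens, the next observation takes $\omega$ into $\{\flip v\mid v\in F\}$
  with conditional probability at least $\delta$.
  The two sets in the statement contain $F$ and $\{\flip v\mid v\in F\}$, respectively.
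\end{proof}

\section{Confident prediction of noise}
\label{sec:confident}

We now let the universal systems play the part of Bob.
The game with parameter $r$ is won on a set of probability only about $1/r$,
but the harmonic series diverges, and this is just enough.

\begin{theorem}\label{thm:lower}
  Let $P$ be a noisy source that is computable or IID.
  Set $\alpha:=1$ in the first case and $\alpha:=1/3$ in the second.
  There are constants $c,C>0$ such that, $P$-almost surely,
  infinitely many $n$ satisfy all of
  \begin{align*}
    \pi(\omega^n)&\le\frac{Cn^{\alpha}}{\log n},
    &
    \pi(\flip{\omega^n})&\ge cn^{\alpha},\\
    p(\omega^n)&\le\frac{Cn^{\alpha-1}}{\log n},
    &
    p(\flip{\omega^n})&\ge cn^{\alpha-1}.
  \end{align*}
  The same is true with $\omega^n$ and $\flip{\omega^n}$ interchanged.
\end{theorem}

For a fair coin this means that, again and again,
$\DD$ outputs the same wrong singleton
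at all significance levels between $C/\log n$ and a positive constant.
In the language of conformal prediction \cite{VGS},
its confidence in these predictions tends to one
while their credibility stays bounded away from zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Choose an integer $d\ge2$ such that $P$ is $2\delta$-noisy for $\delta:=1/d$.
  Write $w_r$ and $\ell_r$ for the parameters \eqref{eq:parameters};
  $r$ will range over all sufficiently large integers.
  Set $n_r:=(b+1)d^{r/\alpha}$.
  Then $\ell_r\le(b+1)d^r\le n_{r+1}-n_r$,
  and for $n\in(n_r,n_{r+1}]$ we have, to within constant factors,
  \begin{equation}\label{eq:orders}
    n\asymp n_r,
    \qquad
    \log n\asymp r,
    \qquad
    n^{\alpha}\asymp rw_r.
  \end{equation}

  To each $\sigma\in\ZZ^{n_r}$ we effectively assign
  a $\delta$-noisy rational measure $Q_\sigma$ on $\ZZ^{\ell_r}$
  in such a way that, almost surely for all large $r$, the prefix $\sigma=\omega^{n_r}$ satisfies
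  \begin{equation}\label{eq:approx}
    Q_\sigma(v)\le2P((\sigma,v)\mid\sigma)
    \quad\text{for all }v.
  \end{equation}
  If $P$ is computable, it suffices to approximate its conditional probabilities
  with relative error at most $1/(2\ell_r)$.
  If $P$ is IID, let $Q_\sigma$ be the $\ell_r$th power of the empirical distribution of $\sigma$
  when this is $\delta$-noisy, and the uniform measure otherwise.
  By Hoeffding's inequality and the Borel--Cantelli lemma,
  the empirical frequencies are almost surely within $n_r^{-2/5}$
  of the true probabilities for all large $r$.
  Since $\ell_r=O(n_r^{1/3})$, this implies \eqref{eq:approx}.

  Let $m_r$ be the least $m$ with $2^{-m}n_{r+1}\le rw_r/16$, and set
  \[
    B_r:=\UU_{\le\lfloor rw_r/16\rfloor}\cup\DD_{m_r}.
  \]
  Outside $B_r$ we have
  \begin{equation}\label{eq:outside}
    \pi\ge\frac{rw_r}{16},
    \qquad
    p\ge2^{-m_r}\ge\frac{rw_r}{32n_{r+1}}.
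  \end{equation}
  For each $\sigma\in\ZZ^{n_r}$,
  the set $\{v\mid1\le\left|v\right|\le\ell_r,\ (\sigma,v)\in B_r\}$
  has height at most $rw_r/8$.
  Run the algorithm of Theorem~\ref{thm:game} on this set and $Q_\sigma$,
  and prepend $\sigma$ to everything it enumerates.
  Different $\sigma$ are incomparable,
  so the laws with the same index can be merged over $\sigma$.
  This gives $2w_r-1$ laws, uniformly in $r$.
  Their union $A_r$ consists of sequences with lengths in $(n_r,n_{r+1}]$.

  List all these laws in increasing order of $r$.
  Since $w_{r+1}/w_r\to d$, those making up $A_r$ are among the first $O(w_r)$.
  Next, let $\Lambda_m$ be the union of all $A_r$ with $4w_r\le2^{-m}n_r$.
  Of the first $l$ prefixes of any sequence,
  at most $\sum_{r:\,n_r<l}2^{-m}n_r/2\le2^{-m}l$ lie in $\Lambda_m$,
  so $\Lambda$ is a randomness-type prediction system.
  By (A) and (B), on $A_r$ we have
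  \begin{equation}\label{eq:inside}
    \pi=O(w_r),
    \qquad
    p=O(w_r/n_r).
  \end{equation}

  Let $E_r$ be the event that $\omega^n\in A_r$ and $\flip{\omega^n}\notin B_r$ for some $n$.
  It is determined by $\omega^{n_{r+1}}$.
  By Theorem~\ref{thm:game} and \eqref{eq:approx}, almost surely
  \[
    P(E_r\mid\omega^{n_r})\ge\frac{\delta^2}{128r}
  \]
  for all large $r$.
  L\'evy's extension of the Borel--Cantelli lemma \cite[Section~12.15]{Williams}
  says that adapted events almost surely occur infinitely often
  when the sum of their conditional probabilities diverges.
  So infinitely many $E_r$ occur,
  and \eqref{eq:orders}, \eqref{eq:outside}, and \eqref{eq:inside} give the four inequalities.
  For the last statement, use the other set in Theorem~\ref{thm:game}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
It also shows that the logarithm in \eqref{eq:overhead} cannot be reduced,
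even if we only ask for bounded odds under one source.

\begin{corollary}\label{cor:price}
  Let $\LL$ be a prediction system such that $\UU_{\le N}\subseteq\LL_{\le f(N)}$ for all $N$,
  where $f(N)=o(N\log N)$.
  Under any noisy source that is computable or IID, almost surely
  \[
    \limsup_{n\to\infty}\pi_{\LL}(\flip{\omega^n})\big/\pi_{\LL}(\omega^n)=\infty.
  \]
\end{corollary}

\begin{proof}
  For the $n$ provided by Theorem~\ref{thm:lower} we have
  $\pi_{\LL}(\omega^n)\le f(\lfloor Cn^{\alpha}/\log n\rfloor)=o(n^{\alpha})$,
  whereas $cn^{\alpha}\le\pi(\flip{\omega^n})=O(\pi_{\LL}(\flip{\omega^n}))$ by (A).
\end{proof}

\section{Time complexity of coin tosses}
\label{sec:time}

From now on $\XX$ has one element, data sequences are identified with binary sequences,
and the source is the fair coin.
The \emph{plain time complexity} $\CCC(\sigma)$
is the length of the shortest description of a law containing $\sigma$;
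it measures how much we must be told in order to stop exactly at the end of $\sigma$.
All we need about it is that $\CCC(\sigma)=\log\pi(\sigma)+O(1)$
for non-empty $\sigma$ \cite[Theorem~7]{VP}.

The difference $\CCC(\omega^{n-1})-\CCC(\omega^n)$ is the saving obtained
if we may look at one more toss before identifying the moment $n-1$.
A toss carries one bit of information, but it can be worth much more than one bit.

\begin{corollary}\label{cor:time}
  There is a constant $C$ such that, for almost all $\omega$,
  \[
    -C
    \le
    \limsup_{n\to\infty}
    \bigl(\CCC(\omega^{n-1})-\CCC(\omega^n)-\log\log n\bigr)
    \le
    C.
  \]
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:main}, it suffices to show that
  $\pi(\sigma)\asymp\max\{\pi(\sigma0),\pi(\sigma1)\}$.
  Replacing each $U_N$ by the set of one-step extensions of its elements
  gives a prediction system, so the maximum is $O(\pi(\sigma))$.
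  Conversely, for $i=0,1,\ldots$,
  the set of $\sigma$ such that both $\sigma0$ and $\sigma1$ lie in $\UU_{\le2^i}$
  has height at most $2^i$.
  Split it into $2^i$ laws by (C) and list these laws in increasing order of $i$.
  By (A), $\pi=O(2^i)$ on this set.
\end{proof}

\section{Individual random sequences}
\label{sec:individual}

Most limit theorems of probability theory hold for every Martin-L\"of random sequence.
Theorem~\ref{thm:main} does not, and it fails by an exponential margin.
Set $O^*_n:=\max\{O_n,1/O_n\}$; by (A), $O^*_n=O(n)$ for all sequences.
Call $\omega$ \emph{lower semicomputable}
if it is the binary expansion of the limit of a computable increasing sequence of rationals.
Chaitin's $\Omega$ is an example that is also Martin-L\"of random
(see \cite{DH} for this and the other standard facts used in this section).
Hutter and Muchnik \cite{HM} used such a sequence against Solomonoff's predictor.

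\begin{theorem}\label{thm:ML}
  Let $\omega$ be Martin-L\"of random. Then $O^*_n(\omega)=o(n)$.
  If, in addition, $\omega$ is lower semicomputable,
  then for every computable nondecreasing unbounded $f:\mathbb{N}\to\mathbb{N}$
  we have $O^*_n(\omega)\ge n/f(n)$ infinitely often.
\end{theorem}

\begin{proof}
  For a fixed law, the events in \eqref{eq:speaks} form a Martin-L\"of test.
  So each $U_N$ speaks finitely often along $\omega$,
  and $\min\{\pi(\omega^n),\pi(\flip{\omega^n})\}\to\infty$.
  This proves the first statement.

  Now let $\omega$ be lower semicomputable.
  Given $l$, we can compute a lexicographically nondecreasing sequence
  of \emph{approximations} in $\{0,1\}^l$ that is eventually equal to $\omega^l$.
  Set $k:=\lfloor l/4\rfloor$.
  We enumerate a set $L(l)$ in cycles.
  A cycle begins by waiting until the current approximation $z$ has more than $k$ zeros.
  Let $v_1,\ldots,v_{k+1}$ be the $k+1$ longest prefixes of $z$ ending in 0,
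  in decreasing order of length, and write $v_i=u_i0$.
  For $i=1,2,\ldots$, put $\flip{v_i}=u_i1$ into $L(l)$
  and wait for one of two events:
  \begin{itemize}
  \item
    if $v_i$ appears in $\UU_{\le k}$, go on to $i+1$;
  \item
    if the current approximation no longer extends $u_i$, begin a new cycle.
  \end{itemize}
  The first event cannot occur $k+1$ times in one cycle,
  since $\UU_{\le k}$ has height at most $k$.

  The sequences enumerated in one cycle are pairwise incomparable
  and branch off to the right of $z$.
  If the cycle ends at step $i$, they all extend $u_i$,
  and so they branch off to the left of all later approximations.
  Hence $L(l)$ is a law.

  For large $l$ the sequence $\omega^l$ has more than $k$ zeros, by the law of large numbers.
  There are finitely many cycles, so the last one waits forever at some step $i$.
  Then $\pi(v_i)>l/4$, $\flip{v_i}\in L(l)$,
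  and $\omega^n\in\{v_i,\flip{v_i}\}$ for $n:=\left|v_i\right|\le l$.
  As $\pi(v_i)=O(n)$, we also have $n\ge\sqrt l$ for large $l$.

  Choose a computable increasing sequence $l_j$ with $f(\lfloor\sqrt{l_j}\rfloor)\ge j^2$.
  By (A), $\pi\le Cj$ on $L(l_j)$ for a constant $C$.
  For large $j$, the $n$ corresponding to $l_j$ satisfies
  \[
    O^*_n(\omega)\ge\frac{l_j}{4Cj}\ge\frac{n}{j^2}\ge\frac{n}{f(n)}.
    \qedhere
  \]
\end{proof}

\begin{remark}
  The law \eqref{eq:intro} does hold for every sequence
  that is Martin-L\"of random relative to the halting problem $\mathbf{0}'$.
  Indeed, the exceptional events in the proof of Theorem~\ref{thm:impartial}
  are uniformly effectively open relative to $\mathbf{0}'$ and have summable probabilities,
  so such a sequence belongs to finitely many of them.
  Together with the first paragraph of the last proof, this gives the upper bound.
  And for a small rational $c>0$ and every $n_0$,
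  the event that $O_n>c\log n$ for some $n\ge n_0$
  is effectively open relative to $\mathbf{0}'$ and has probability one,
  so it contains every such sequence.
\end{remark}

\section{Conclusion}

A prediction system cannot be both universal and impartial about noise.
Universality forces occasional odds of order $\log n$ on a fair coin,
and impartiality can be bought for a factor of order $\log N$ in the number of errors,
but for no less.
The cause is that the falsifiers of a law may be discovered
in the reverse of the order in which they would be observed.

Several questions remain.
Our lower bound needs approximate knowledge of the source,
and we do not know whether it holds for all noisy sources,
or even for all stationary ones.
We also do not know whether $\alpha=1$ is possible in Theorem~\ref{thm:lower}
for every noisy IID source.
Finally, Theorem~\ref{thm:ML} shows how large the odds can be
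on a Martin-L\"of random sequence;
is there such a sequence on which they are bounded?

\begin{thebibliography}{9}

\bibitem{APS}
Mikhail Andreev, Gleb Posobin, and Alexander Shen.
Plain stopping time and conditional complexities revisited.
In \emph{Proceedings of MFCS 2018}, LIPIcs 117, pages 2:1--2:12, 2018.
Numbering as in arXiv:1708.08100.

\bibitem{DH}
Rodney G. Downey and Denis R. Hirschfeldt.
\emph{Algorithmic Randomness and Complexity}.
Springer, New York, 2010.

\bibitem{HM}
Marcus Hutter and Andrej Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
\emph{Theoretical Computer Science}, 382:247--261, 2007.

\bibitem{LH}
Tor Lattimore and Marcus Hutter.
On Martin-L\"of (non-)convergence of Solomonoff's universal mixture.
\emph{Theoretical Computer Science}, 588:2--15, 2015.

\bibitem{MMSV}
Andrej Muchnik, Ilya Mezhirov, Alexander Shen, and Nikolay Vereshchagin.
Game interpretation of Kolmogorov complexity.
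arXiv:1003.4712, 2010.

\bibitem{Solomonoff}
Ray J. Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
\emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem{VGS}
Vladimir Vovk, Alex Gammerman, and Glenn Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, New York, 2005.

\bibitem{VP}
Vladimir Vovk and Dusko Pavlovic.
Universal probability-free prediction.
\emph{Annals of Mathematics and Artificial Intelligence}, 81(1--2), 2017.
Numbering as in the extended version, arXiv:1603.04283.

\bibitem{Williams}
David Williams.
\emph{Probability with Martingales}.
Cambridge University Press, Cambridge, 1991.

\end{thebibliography}

\end{document}
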